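# MINIMAX REGRET IN SEQUENTIAL ESTIMATION OF A STEADY-STATE MEAN UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential estimation of a steady-state mean when squared error has weight $A$ and each observation costs $c$. Pasupathy and Yeh (2020) gave a rule whose risk is asymptotically equivalent to that of the best fixed run length. We determine how small the difference of the two risks, the regret, can be made. We assume strict stationarity, a bounded eighth moment, a variance constant bounded away from zero, and a polynomial weak-dependence condition. If the autocovariances also satisfy a bound on $\sum_{h\ge1}\rho^{-h}|\gamma(h)|$ for a given $\rho\in(0,1)$, the minimax regret over all stopping times and all estimators is
$$\frac{c\log(A/c)}{4\log(1/\rho)}+O(c).$$
A three-stage rule that returns the sample mean attains this value. We also find the minimax order for polynomial weights of degree at least eight, and we expand the rule's regret for a family of lag windows.

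## 1 INTRODUCTION

Let $\{Y_j,j\in\mathbb Z\}$ be a strictly stationary real process with unknown mean $\mu$ and unknown autocovariance function $\gamma$. Its time-averaged variance constant (TAVC) is $\sigma^2:=\sum_{h\in\mathbb Z}\gamma(h)$. A *procedure* observes $Y_1,Y_2,\ldots$ up to a stopping time $T\ge1$ and returns an estimate $\hat\mu$ computed from the observed data. Its risk is
$$R(T,\hat\mu):=A\,\mathbb E(\hat\mu-\mu)^2+c\,\mathbb ET.$$
The benchmark is $R^*:=\min_nR(n,\bar Y_n)$, where $\bar Y_n$ is the mean of the first $n$ observations. We write
$$b:=\sqrt{A/c},\qquad \operatorname{Reg}(T,\hat\mu):=\frac{R(T,\hat\mu)-R^*}{c},$$
so that $\operatorname{Reg}$ measures regret in units of the cost of one observation.

The problem goes back to Robbins (1959), and it is well understood for independent observations. Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981) proved *risk efficiency*, $R/R^*\to1$ as $b\to\infty$, without a parametric model. Woodroofe (1977) obtained $\operatorname{Reg}\to1/2$ for normal data. Chow and Martinsek (1982) and Martinsek (1983) obtained bounded regret and its expansion under moment conditions. Woodroofe (1985) and Tahir (1989) proved local minimax lower bounds.

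For dependent observations, risk efficiency was established by Sriram (1987) for first-order autoregressions and by Fakhre-Zakeri and Lee (1992) for linear processes; see also Lai (1996). The main result of Pasupathy and Yeh (2020), their Theorem 4, asserts risk efficiency of a batch means rule under a strong approximation hypothesis, with a proof sketch. Work on fixed-width stopping, such as Glynn and Whitt (1992) and Ge and Liu (2026), concerns coverage rather than this risk.

Risk efficiency says only that $\operatorname{Reg}=o(b)$. To our knowledge, the optimal order of the regret has not been determined when $\gamma$ is nonparametric. We determine it under the following assumptions. Put $X_j:=Y_j-\mu$, $S_n:=\sum_{j=1}^nX_j$ and $\mathscr F_t:=\sigma(Y_j:j\le t)$, and fix $L\ge2$.

**H.1** $\|X_0\|_8\le L$ and $\sigma\ge1/L$.

**H.2** For $1\le d\le7$, $g\ge1$ and $j_1,\ldots,j_d\ge g$,
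$$\big\|\mathbb E[X_{j_1}\cdots X_{j_d}\mid\mathscr F_0]-\mathbb E[X_{j_1}\cdots X_{j_d}]\big\|_{8/d}\le Lg^{-8}.$$

Let $\mathcal P_L$ be the class of strictly stationary laws satisfying H.1 and H.2. For a weight $\omega$, let
$$\mathcal P_L(\omega):=\Big\{P\in\mathcal P_L:\ \sum_{h\ge1}\omega(h)|\gamma(h)|\le L\Big\}.$$
Our main result, Theorem 6, states that for $\omega(h)=\rho^{-h}$ with a given $\rho\in(0,1)$,
$$\inf_{(T,\hat\mu)}\ \sup_{\mathcal P_L(\omega)}\operatorname{Reg}(T,\hat\mu)=\frac{\log b}{2\log(1/\rho)}+O(1).$$
On this class, therefore, $o(b)$ improves to a logarithm with an exact constant, and the bounded regret of the independent theory cannot be achieved uniformly. Our moment and dependence assumptions are stronger than those stated by Pasupathy and Yeh (2020), and our rule is different. Section 5 shows that their rule, with batch sizes at most $\sqrt n$, has $\operatorname{Reg}/\sqrt b\to\infty$ even for independent normal data.

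The assumptions cover standard simulation models. Suppose the strong mixing coefficients $\alpha(g)$ decay geometrically, as they do for a function of a stationary geometrically ergodic Markov chain. Suppose also that $\sigma>0$ and $\mathbb E|Y_0|^p<\infty$ for some $p>8$. For a function $Z$ of $\{Y_j,j\ge g\}$ and $1\le u<v$, McLeish (1975) gives
$$\|\mathbb E[Z\mid\mathscr F_0]-\mathbb EZ\|_u\le6\,\alpha(g)^{1/u-1/v}\|Z\|_v.$$
Taking $u=8/d$ and $v=p/d$ shows that the law belongs to $\mathcal P_L(\rho^{-h})$ for some $L$ and $\rho$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $L$. Joint cumulants are denoted by $\kappa$. We first record the consequences of H.1 and H.2 that we need. The arguments are standard.

**Theorem 1** Let $P\in\mathcal P_L$.

(i) Let $F$ be $\mathscr F_t$-measurable. Let $Z$ be a polynomial of degree at most $d\le7$ in $\{X_j,j\ge t+g\}$ whose coefficients have absolute sum at most $M$. Then $|\operatorname{Cov}(F,Z)|\le LMg^{-8}\|F\|_{8/(8-d)}$.

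(ii) For $2\le d\le8$,
$$|\kappa(X_{j_1},\ldots,X_{j_d})|\le C(1+\max_ij_i-\min_ij_i)^{-8}.$$
With one index fixed, the sum of the left side over the other indices is at most $C$.

(iii) $\|\max_{n\le t}|S_n|\|_8\le C\sqrt t$.

(iv) For $\nu,g\ge1$ and $\Lambda_\nu(t):=\mathbb E[S_t^2-\sigma^2t\mid\mathscr F_\nu]$,
$$\mathbb E\sup_{t,t'\ge\nu+g}|\Lambda_\nu(t)-\Lambda_\nu(t')|\le C(1+\sqrt\nu\,g^{-7}).$$

*Proof.* For (i), apply H.2 and Hölder's inequality to each monomial.

For (ii), the case of equal indices follows from H.1. Otherwise split the ordered indices at their largest gap $g$, which is at least one seventh of their diameter. By (i), every mixed moment factors across this gap up to an error $Cg^{-8}$. The cumulant is a polynomial in these bounded moments, and it vanishes when they factor exactly. This gives the first claim. With one index fixed there are $O((1+x)^6)$ configurations of diameter $x$, which gives the second. In particular,
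$$|\gamma(h)|\le C(1+|h|)^{-8},\qquad |\mathbb ES_n^2-\sigma^2n|\le\sum_h|h\gamma(h)|\le C.\tag{1}$$

For (iii), we use the decomposition of Gordin (1969). The variables $z_n:=\sum_{j>n}\mathbb E[X_j\mid\mathscr F_n]$ satisfy $\|z_n\|_8\le C$. The sequence $S_n+z_n-z_0$ is a martingale with increments bounded in $L^8$. Apply the Doob and Burkholder inequalities, together with $\|\max_{n\le t}|z_n|\|_8\le Ct^{1/8}$.

For (iv), put $\chi_{ij}:=\mathbb E[X_iX_j\mid\mathscr F_\nu]-\gamma(j-i)$. For $\nu<i\le j$, H.2 gives $\|\chi_{ij}\|_1\le L(i-\nu)^{-8}$. If $j>i$, conditioning first on $\mathscr F_i$ also gives $\|\chi_{ij}\|_1\le2L^2(j-i)^{-8}$. Hence $\|\chi_{ij}\|_1\le C(j-\nu)^{-8}$ and $\sum_{i,j>\nu}\|\chi_{ij}\|_1\le C$. Expanding $S_t^2$ about $S_\nu$ and using (1), we get for all $t\ge\nu+g$
$$\big|\Lambda_\nu(t)-(S_\nu^2-\sigma^2\nu+2S_\nu z_\nu)\big|\le C+\sum_{i,j>\nu}|\chi_{ij}|+2|S_\nu|\sum_{j>\nu+g}\big|\mathbb E[X_j\mid\mathscr F_\nu]\big|.$$
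The right side does not depend on $t$, and its mean is at most $C(1+\sqrt\nu g^{-7})$. ∎

## 2 THE HYPOTHETICAL BENCHMARK

Suppose for the moment that $\gamma$ is known. By (1),
$$R(n,\bar Y_n)/c=b^2\sigma^2/n+n+O(b^2/n^2).$$
The leading terms obey the identity
$$\frac{b^2\sigma^2}{t}+t=2b\sigma+\frac{(t-b\sigma)^2}{t}.\tag{2}$$
Taking $n=\lceil b\sigma\rceil$ gives $R^*/c\le2b\sigma+C$.

Short runs cannot do better. By (1) and H.1 there is an integer $k_0\le C$ such that $\operatorname{Var}\bar Y_n\ge\sigma^2/(2n)$ for $n\ge k_0$. The triangle inequality then gives $\operatorname{Var}\bar Y_n\ge\operatorname{Var}\bar Y_{k_0n}\ge1/(Cn)$ for every $n$. So for $b\ge1$ the minimizing $n$ is at least $b/C$, and
$$R^*/c=2b\sigma+O(1)\quad\text{uniformly on }\mathcal P_L.\tag{3}$$

At a random time $T$, the loss of the sample mean divided by $c$ is
$$b^2(\bar Y_T-\mu)^2+T=\Big(\frac{b^2\sigma^2}{T}+T\Big)+\frac{b^2}{T^2}\big(S_T^2-\sigma^2T\big).\tag{4}$$
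By (2), the first term measures how well $T/b$ estimates $\sigma$. The second term fluctuates on the scale $b$, and its mean reflects the dependence between $T$ and $\bar Y_T$. For logarithmic bandwidths, the procedure below makes this mean $O(1)$.

## 3 A THREE-STAGE SEQUENTIAL ESTIMATOR

We use triple sampling, an idea due to Hall (1981). Let $\hat\sigma(I)$, defined in Section 3.1, be an estimate of $\sigma$ from the observations in an integer interval $I$. Put $\ell:=\lceil b/\log^2b\rceil$.

1. Observe $Y_1,\ldots,Y_\ell$ and set
$$N:=\ell\max\big\{5,\ \lfloor b\,\hat\sigma((0,\ell])/\ell\rfloor-2\big\}.$$
2. Continue to time $N$ and set
$$T:=\max\big\{N,\ \lceil b\,\hat\sigma((4\ell,N])\rceil\big\}.\tag{5}$$
3. Continue to time $T$ and return $\bar Y_T$, the mean of all $T$ observations.

The rule contains two gaps. The data for the second variance estimate begin well after the pilot ends. Also, with high probability, $T$ is fixed at least $\ell$ observations before it is reached. These gaps take the place of independence in the analysis.

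### 3.1 A Lag-Window Estimator of the TAVC

A *window of width $m$* is a symmetric sequence $(w_h)$, nonincreasing in $|h|$, such that
$$1-\frac{|h|}{m+1}\le w_h\le1\quad(|h|\le m),\qquad w_h=0\quad(|h|>m).$$
The upper extreme is the rectangular window. The lower extreme is the Bartlett window, which agrees with overlapping batch means up to end effects (Meketon and Schmeiser 1984). For an interval $I$ with $n$ elements and sample mean $\bar Y_I$, define
$$\hat v(I):=\frac1n\sum_{i,j\in I}w_{i-j}(Y_i-\bar Y_I)(Y_j-\bar Y_I),\qquad\hat\sigma(I):=\sqrt{\max\{\hat v(I),0\}}.$$
Estimators of this type are classical (Parzen 1957), and the small bias of flat windows is well known (Politis and Romano 1995).

Put $s^2:=\sum_hw_h\gamma(h)$. By (1),
$$|s^2-\sigma^2|\le\frac1{m+1}\sum_h|h\gamma(h)|\le\frac Cm.\tag{6}$$
Fix $m_0=m_0(L)$ so that $\sigma^2/4\le s^2\le4\sigma^2$ for $m\ge m_0$, and let $s$ be the positive root.

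### 3.2 Moments of the TAVC Estimator

The first two parts of the next theorem are the usual bias and variance calculations, with the error terms that we need. The third part controls the dependence between the variance estimate and the sample mean.

**Theorem 2** Let $P\in\mathcal P_L$, let $I$ have $n\ge m$ elements, and put $\Delta:=\hat v(I)-s^2$.

1. $|\mathbb E\Delta|\le Cm/n$ and $\|\Delta\|_4\le C\sqrt{m/n}$.
2. $\mathbb E\Delta^2=\dfrac{4\sigma^4}{n}\sum_{h=1}^mw_h^2+O\Big(\dfrac1n+\dfrac{m^2}{n^2}\Big)$.
3. Let $g\ge\sqrt n$, and let $J$ be a finite interval containing either all or none of the integers within distance $g$ of $I$. Put $U:=\sum_{l\in J}X_l$. Then
$$|\operatorname{Cov}(U^2,\Delta^j)|\le C(1+m^2/n),\qquad j=1,2.$$
If $J$ contains all these integers, then $\mathbb E[U\Delta]=\tau+O(m/n)$. Here $\tau:=\sum_{h,l\in\mathbb Z}w_h\kappa(X_0,X_h,X_l)$ is bounded by $C$ and does not depend on $I$ or $J$.

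*Proof.* Let $W=(w_{i-j})_{i,j\in I}$, and let $\Pi$ be the orthogonal projection onto the complement of the vector $\mathbf 1$ of ones. Then $\hat v=\sum_{i,j}B_{ij}X_iX_j$ with $B=n^{-1}\Pi W\Pi$. Each row average of $W$ lies in $[0,(2m+1)/n]$, so
$$B\mathbf 1=0,\qquad|nB_{ij}-w_{i-j}|\le\frac{6m}n,\qquad|B_{ij}|\le\frac Cn,\qquad\sum_j|B_{ij}|\le\frac{Cm}n.\tag{7}$$

Let $\kappa_{a,r}$ be the joint cumulant of $a$ copies of $U$ and $r\ge1$ copies of $\hat v$, where $a+2r\le8$. Expand it multilinearly and apply the product formula of Leonov and Shiryaev (1959). This formula writes a cumulant of products as a sum over partitions of the $a+2r$ factors $X$, each partition contributing the product of its block cumulants. Only connected partitions occur: the graph whose vertices are the blocks, and whose edges are the $r$ pairs joined by an entry of $B$, must be connected. Partitions with a singleton contribute zero, so the number $p$ of blocks is at most $r+a/2$.

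For such a partition, choose a rooted spanning tree. Bound each of the $r-p+1$ entries of $B$ outside the tree by $C/n$. Then sum out the blocks, starting at the leaves. By Theorem 1(ii) and (7), each nonroot block, together with the edge to its parent, contributes at most $Cm/n$. The root has an index in $I$ and contributes at most $Cn$. Hence
$$\text{a partition with $p$ blocks contributes }O(m^{p-1}n^{1-r}).\tag{8}$$

For part 1, (1) and (7) give
$$\mathbb E\hat v=\sum_hw_h(1-|h|/n)\gamma(h)+O(m/n)=s^2+O(m/n).$$
By (8), $\kappa_{0,2}=O(m/n)$ and $\kappa_{0,4}=O(m^3/n^3)$. The fourth central moment of $\hat v$ is $\kappa_{0,4}+3\kappa_{0,2}^2$, which proves the claim.

For part 2, the one-block partition in $\kappa_{0,2}$ contributes $O(1/n)$. Thus
$$\operatorname{Var}\hat v=2\sum_{i,j,i',j'\in I}B_{ij}B_{i'j'}\gamma(i'-i)\gamma(j'-j)+O(1/n).$$
By (7), replacing $B$ by $W/n$ changes this by $O(m^2/n^2)$. The main term becomes
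$$\frac2{n^2}\sum_{u,v}\gamma(u)\gamma(v)\sum_hw_hw_{h+u-v}\big\{n+O(|h|+|u|+|v|)\big\}.$$
The window has total variation $2$, so $|\sum_hw_hw_{h+u-v}-\sum_hw_h^2|\le2|u-v|$. By (1), the display equals
$$\frac{2\sigma^4}{n}\sum_{h\in\mathbb Z}w_h^2+O\Big(\frac1n+\frac{m^2}{n^2}\Big).$$
Adding $(\mathbb E\Delta)^2$ proves part 2.

For part 3, let $\zeta_i:=\operatorname{Cov}(U,X_i)$ for $i\in I$. By (1), $\zeta_i=\zeta_*+O(g^{-7})$, where $\zeta_*$ is $\sigma^2$ or $0$ according to the case. Since $B\mathbf 1=0$, we have $\zeta^\top B\zeta=O(mg^{-14})=O(1)$. The two-block partitions in $\kappa_{2,1}$ sum to $2\zeta^\top B\zeta$, and the one-block partition is $O(1)$ by (8). Therefore
$$\operatorname{Cov}(U^2,\Delta)=\kappa_{2,1}=O(1).$$
Using (8) again,
$$\operatorname{Cov}(U^2,\Delta^2)=\kappa_{2,2}+2\kappa_{1,1}^2+2(\mathbb E\Delta)\kappa_{2,1}=O(1+m^2/n).$$

Finally, $\mathbb E[U\Delta]=\sum_{i,j\in I}\sum_{l\in J}B_{ij}\kappa(X_i,X_j,X_l)$. Replacing $B$ by $W/n$ costs $O(m/n)$. If $J$ contains all integers within distance $g$ of $I$, extending the sum over $l$ to $\mathbb Z$ costs $O(g^{-6})$ by Theorem 1(ii). What remains is
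$$\sum_{h,l}w_h(1-|h|/n)\kappa(X_0,X_h,X_l)=\tau+O(m/n).\qquad∎$$

## 4 MINIMAX OPTIMALITY OF THE THREE-STAGE ESTIMATOR

We first locate the stopping time, then expand the regret, and then prove a lower bound for all procedures.

In Theorems 3 and 4, $P\in\mathcal P_L$, $m_0\le m\le\sqrt b$, and $b$ exceeds a constant depending only on $L$. Put $\mathcal E:=1+m/\log b$. Since $m\le\sqrt b$, for each fixed $K$,
$$b\,(m/b)^{3/2}\log^Kb\le mb^{-1/4}\log^Kb=O(\mathcal E).\tag{9}$$

Let $\delta:=s\ell/(2b)$, which is of order $\log^{-2}b$. Let $\mathcal N$ be the set of the two multiples of $\ell$ in $(bs-7\ell/2,\ bs-3\ell/2]$. For $\nu\in\mathcal N$ define
$$\Delta_0:=\hat v((0,\ell])-s^2,\qquad\Delta_\nu:=\hat v((4\ell,\nu])-s^2,$$
$$D:=\{|\Delta_0|\le\delta\},\qquad D_\nu:=D\cap\{N=\nu\},\qquad G_\nu:=D_\nu\cap\{|\Delta_\nu|\le\delta\},$$
and put $G:=\bigcup_{\nu\in\mathcal N}G_\nu$. Note that $D_\nu\in\mathscr F_\ell$ and $G_\nu\in\mathscr F_\nu$. The interval $(4\ell,\nu]$ has $bs+O(\ell)$ elements.

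**Theorem 3** The stopping time (5) has the following properties.

1. $D$ is the disjoint union of the events $D_\nu$, $\nu\in\mathcal N$. On $G_\nu$,
$$T=\lceil b(s^2+\Delta_\nu)^{1/2}\rceil\quad\text{and}\quad\nu+\ell\le T\le bs+\ell.$$
2. $\mathbb P(G^c)\le C(m/b)^2\log^{12}b$.
3. $\mathbb E[b^2(\bar Y_T-\mu)^2+T;\,G^c]=O(\mathcal E)$.

*Proof.* We always have $|\hat\sigma(I)-s|\le|\hat v(I)-s^2|/s$. So $|\hat v(I)-s^2|\le\delta$ implies $|b\hat\sigma(I)-bs|\le\ell/2$. Applied to the pilot, this gives $N\in\mathcal N$ on $D$. Applied to $(4\ell,\nu]$, it gives the rest of part 1.

Part 2 follows from Markov's inequality and Theorem 2, since $\mathbb P(G^c)\le C\delta^{-4}(m/\ell)^2$.

For part 3, Theorem 1(iii) on dyadic blocks gives $\|\sup_{n\ge\ell}|S_n|/n\|_8\le C\ell^{-1/2}$. Since $T\ge\ell$, Hölder's inequality and (9) give
$$\mathbb E[b^2(\bar Y_T-\mu)^2;G^c]\le Cb^2\ell^{-1}\mathbb P(G^c)^{3/4}=O(\mathcal E).$$
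Next, $\hat v(I)\le(2m+1)|I|^{-1}\sum_{j\in I}X_j^2$. The maximal ergodic inequality gives
$$\Big\|\sup_{n\ge1}\frac1n\sum_{j=4\ell+1}^{4\ell+n}X_j^2\Big\|_4\le\tfrac43L^2.$$
As $T\le5\ell+1+b\hat\sigma((0,\ell])+b\hat\sigma((4\ell,N])$, it follows that $\|T\|_8\le Cb\sqrt m$. Therefore
$$\mathbb E[T;G^c]\le Cb\sqrt m\,(m/b)^{7/4}\log^{11}b\le Cmb^{-1/8}\log^{11}b=O(\mathcal E).\qquad∎$$

The next theorem expresses the regret as a variance term plus a squared bias term.

**Theorem 4** There are $b_0$ and $C$, depending only on $L$, with the following property. For $b\ge b_0$, every window of width $m\in[m_0,\sqrt b]$ and every $P\in\mathcal P_L$, the rule (5) satisfies
$$\Big|\operatorname{Reg}(T,\bar Y_T)-\sum_{h=1}^mw_h^2-\frac{b(s-\sigma)^2}{s}\Big|\le C\Big(1+\frac m{\log b}\Big).$$

*Proof.* By (3) and Theorem 3, it suffices to evaluate the means of the two terms of (4) on $G$.

*Step 1: a Taylor expansion.* Let $\phi(x):=\sigma^2x^{-1/2}+x^{1/2}$, and let $f$ be either $\phi$ or $x\mapsto1/x$. For any random variable $F$ with $\|F\|_4\le Cb$, we claim that
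$$\mathbb E[Ff(s^2+\Delta_\nu);G_\nu]=\sum_{j=0}^2\frac{f^{(j)}(s^2)}{j!}\,\mathbb E[F\Delta_\nu^j;D_\nu]+O(\mathcal E).\tag{10}$$
On $G_\nu$ the Taylor remainder is at most $C|\Delta_\nu|^3$, because $\delta\le s^2/2$ for large $b$. On $D_\nu\setminus G_\nu$ the Taylor polynomial is at most $C\delta^{-3}|\Delta_\nu|^3$ in absolute value. The total error is thus at most $C\delta^{-3}\|F\|_4\|\Delta_\nu\|_4^3$. This is $O(\mathcal E)$ by Theorem 2 and (9).

*Step 2: the first term of (4).* On $G_\nu$ this term equals $b\phi(s^2+\Delta_\nu)+O(1)$. Apply (10) with $F=b$. By (6),
$$\phi(s^2)=2\sigma+\frac{(s-\sigma)^2}s,\qquad\phi'(s^2)=\frac{s^2-\sigma^2}{2s^3}=O(1/m),\qquad\phi''(s^2)=\frac1{2\sigma^3}+O(1/m).$$
By (7), the coefficients of the polynomial $\Delta_\nu$ have absolute sum $O(m)$. So Theorem 1(i) gives
$$\mathbb E[\Delta_\nu^j;D_\nu]=\mathbb P(D_\nu)\,\mathbb E\Delta_\nu^j+O(m^2\ell^{-8}),\qquad j=1,2.$$
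Theorem 2 gives $b\phi'(s^2)\mathbb E\Delta_\nu=O(1)$ and
$$\frac b2\phi''(s^2)\mathbb E\Delta_\nu^2=\frac{b\sigma}{\nu-4\ell}\sum_{h=1}^mw_h^2+O(1)=\sum_{h=1}^mw_h^2+O(\mathcal E),$$
because $b\sigma/(\nu-4\ell)=1+O(1/m+\log^{-2}b)$. Sum over $\nu$ and use $b\,\mathbb P(D^c)=O(\mathcal E)$ to obtain
$$\mathbb E\Big[\frac{b^2\sigma^2}T+T;G\Big]=2b\sigma+\frac{b(s-\sigma)^2}s+\sum_{h=1}^mw_h^2+O(\mathcal E).\tag{11}$$

*Step 3: removing the random time from the second term.* Put $k:=\lceil bs\rceil$ and $Q:=S_k^2-\mathbb ES_k^2$. Then $\|Q\|_4\le Cb$ by Theorem 1(iii).

On $G_\nu$, the time $T$ is bounded and $\mathscr F_\nu$-measurable, $b/T\le C$, and both $T$ and $k$ are at least $\nu+\ell$. Condition on $\mathscr F_\nu$, and replace $\Lambda_\nu(T)$ by $\Lambda_\nu(k)$ using Theorem 1(iv). Together with (1), this gives
$$\mathbb E\Big[\frac{b^2}{T^2}(S_T^2-\sigma^2T);G_\nu\Big]=\mathbb E\Big[\frac{b^2}{T^2}Q;G_\nu\Big]+O(1)=\mathbb E\Big[\frac Q{s^2+\Delta_\nu};G_\nu\Big]+O(1).$$
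The last step uses $b^2/T^2=(s^2+\Delta_\nu)^{-1}+O(1/b)$ on $G_\nu$. By (10) with $F=Q$, it remains to show that
$$\sum_{\nu\in\mathcal N}\mathbb E[Q\Delta_\nu^j;D_\nu]=O(\mathcal E),\qquad j=0,1,2.\tag{12}$$
For $j=0$ the sum is $-\mathbb E[Q;D^c]$. Its absolute value is at most $Cb\,\mathbb P(D^c)^{3/4}=O(\mathcal E)$.

*Step 4: separating the pilot.* Let $j\in\{1,2\}$, and put
$$V:=S_{3\ell}-S_{2\ell},\qquad U:=S_k-S_{3\ell},\qquad\Psi:=(V+U)^2-V^2.$$
Then
$$Q=(S_{3\ell}^2-a_0)+(\Psi-\mathbb E\Psi)+2S_{2\ell}U,\qquad a_0:=\mathbb E[S_{3\ell}^2+2S_{2\ell}U]=O(\ell).$$
Apply Theorem 1(i) with $g=\ell$ in the following three cases.

| $t$ | $F$ | $Z$ |
|---|---|---|
| $3\ell$ | $(S_{3\ell}^2-a_0)\mathbb I_{D_\nu}$ | $\Delta_\nu^j$ |
| $\ell$ | $\mathbb I_{D_\nu}$ | $(\Psi-\mathbb E\Psi)\Delta_\nu^j$ |
| $2\ell$ | $S_{2\ell}\mathbb I_{D_\nu}$ | $U\Delta_\nu^j$ |

In each case $Z$ has degree at most six, its coefficients have absolute sum $O(b^2m^2)=O(b^3)$, and $\|F\|_4\le Cb$. Each covariance is therefore $O(b^4\ell^{-8})=O(1)$, and
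$$\begin{aligned}\mathbb E[Q\Delta_\nu^j;D_\nu]={}&\mathbb E[S_{3\ell}^2-a_0;D_\nu]\,\mathbb E\Delta_\nu^j+\mathbb P(D_\nu)\operatorname{Cov}(\Psi,\Delta_\nu^j)\\&+2\,\mathbb E[S_{2\ell};D_\nu]\,\mathbb E[U\Delta_\nu^j]+O(1).\end{aligned}$$

The first term is $O(\ell m/b)=O(\mathcal E)$. The second is $O(1)$ by part 3 of Theorem 2, applied with $g=\ell$ to $J=(2\ell,k]$ and to $J=(2\ell,3\ell]$.

For $j=2$, the third term is at most
$$C\sqrt\ell\,\|U\|_2\|\Delta_\nu\|_4^2\le Cm\sqrt{\ell/b}=O(\mathcal E)$$
in absolute value. For $j=1$, part 3 of Theorem 2 with $J=(3\ell,k]$ shows that it equals $2\tau\,\mathbb E[S_{2\ell};D_\nu]+O(1)$. The constant $\tau$ is the same for both values of $\nu$. So, up to $O(1)$, these terms sum to
$$2\tau\,\mathbb E[S_{2\ell};D]=-2\tau\,\mathbb E[S_{2\ell};D^c]=O(\mathcal E).$$
This proves (12). Combining it with (3) and (11) completes the proof. ∎

By (6), Theorem 4 gives risk efficiency uniformly on $\mathcal P_L$ whenever $m\to\infty$ and $m\le\sqrt b$.

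We now turn to arbitrary procedures. As in Woodroofe (1985) and Tahir (1989), we bound the minimax regret below by a Bayes regret. Here the parametric family must change with $b$. For the rest of this section,
$$\omega(h)=\rho^{-h}\ \ (0<\rho<1)\qquad\text{or}\qquad\omega(h)=(1+h)^q\ \ (q\ge8),$$
and constants may also depend on $\omega$.

**Theorem 5** Let $L\ge2$ and $\Omega_m:=\sum_{h=1}^m\omega(h)$. For all large $b$, all integers $1\le m\le b^{1/3}$ and every procedure $(T,\hat\mu)$,
$$\sup_{\mathcal P_L(\omega)}\operatorname{Reg}(T,\hat\mu)\ge\frac m{1+C\,\Omega_m^2/(bm)}-C.$$
The bound also holds when the supremum is restricted to the Gaussian autoregressions in $\mathcal P_L(\omega)$.

*Proof. Step 1: the family.* Both weights are nondecreasing and submultiplicative, with $\omega(0)=1$. Each satisfies $(1+h)^8\le K\omega(h)$ for some $K\ge1$. Put
$$\varepsilon:=\frac1{2000K},\qquad\theta_0:=\frac\varepsilon{\Omega_m},\qquad\eta:=m\theta_0.$$
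Since $\Omega_m\ge m^2/K$, we have $m\eta\le1/2000$. For $\mu\in\mathbb R$ and $|\theta|\le\theta_0$, let $Y_j=\mu+X_j$, where $X$ is the stationary solution of
$$X_j=\theta\sum_{h=1}^mX_{j-h}+\xi_j,\qquad\xi_j\text{ independent }N(0,1).$$
The square root of its TAVC is $\sigma_\theta=1/(1-m\theta)$.

We check that these laws belong to $\mathcal P_2(\omega)$. Write $X_j=\sum_{h\ge0}\psi_h\xi_{j-h}$ with $\psi_0=1$. Expanding $(1-\theta\sum_{h=1}^mz^h)^{-1}$ as a geometric series and using submultiplicativity gives
$$\sum_{h\ge1}\omega(h)|\psi_h|\le\frac\varepsilon{1-\varepsilon}\le2\varepsilon,\qquad\sum_{h\ge1}(1+h)^8|\psi_h|\le10^{-3}.$$
Hence $\|X_0\|_8\le1.001\cdot105^{1/8}<2$ and $\sigma_\theta\ge1/2$. Also $\sum_{h\ge1}\omega(h)|\gamma(h)|\le2\varepsilon(1+2\varepsilon)<2$.

For H.2, replace the $\xi_i$ with $i\le0$ by independent copies. This makes the process independent of $\mathscr F_0$, and it changes each $X_j$ with $j\ge g$ by at most $0.004g^{-8}$ in $L^8$. Telescoping the product and using Hölder's inequality gives H.2 with constant $7\cdot2^6\cdot0.004<2$.

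Let $\Sigma_n$ be the covariance matrix of $n$ consecutive observations. It is a Toeplitz matrix with symbol $|1-\theta\sum_{h=1}^me^{ihx}|^{-2}$. Bounding this symbol and its derivative in $\theta$ gives
$$\operatorname{spec}\Sigma_n\subset[(1+\eta)^{-2},(1-\eta)^{-2}],\qquad\|\partial_\theta\Sigma_n\|\le Cm.\tag{13}$$

*Step 2: the terminal estimate.* Give $\mu$ the prior $N(0,1)$. Independently, give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Expectations now include these priors. We may assume that $T<\infty$ almost surely, since otherwise the Bayes risk is infinite.

Given $\theta$, the information about $\mu$ in $n$ observations is $J_n=\mathbf 1^\top\Sigma_n^{-1}\mathbf 1$. For $n\le m$, (13) gives $J_n\le n(1+\eta)^2$. For $n>m$, factoring the likelihood gives $J_n=J_m+(n-m)(1-m\theta)^2$. In both cases
$$J_n\le n/\sigma_\theta^2+4m\eta\le n/\sigma_\theta^2+1.$$
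The variance of $\mu$ given $\theta,Y_1,\ldots,Y_n$ is therefore $(1+J_n)^{-1}\ge\sigma_\theta^2/(n+3)$.

The event $\{T=n\}$, and the estimate on that event, depend only on $Y_1,\ldots,Y_n$. Summing over $n$ gives $\mathbb E(\hat\mu-\mu)^2\ge\mathbb E[\sigma_\theta^2/T']$, where $T':=T+3$. By (2) and (3), the prior average of $\operatorname{Reg}(T,\hat\mu)$ is at least
$$\mathbb E\frac{(T'-b\sigma_\theta)^2}{T'}-C.\tag{14}$$

*Step 3: the stopping time as an estimate of $b\sigma_\theta$.* Now fix $n:=\lceil b/(1-\eta)\rceil$. Then $n\ge b\sigma_\theta$ for all $\theta$, and $n=b(1+O(1/m))$. Put $\tilde T:=\min\{T',n\}$, which is a function of $Y_1,\ldots,Y_n$. The function $t\mapsto(t-b\sigma_\theta)^2/t$ increases for $t\ge b\sigma_\theta$, so
$$\frac{(T'-b\sigma_\theta)^2}{T'}\ge\frac{b^2}n\big(\tilde T/b-\sigma_\theta\big)^2.\tag{15}$$

For fixed $\mu$, factoring the likelihood and using (13) bounds the Fisher information about $\theta$ in these $n$ observations:
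$$\begin{aligned}\mathcal I_n(\theta)&=\tfrac12\operatorname{tr}\big[(\Sigma_m^{-1}\partial_\theta\Sigma_m)^2\big]+(n-m)\mathbf 1^\top\Sigma_m\mathbf 1\\&\le Cm^3+nm(1-\eta)^{-2}\le bm(1+C/m).\end{aligned}$$

We use the van Trees inequality (Gill and Levit 1995). It applies to a regular one-parameter model and an absolutely continuous prior density that vanishes at the endpoints of its interval. If that density has Fisher information $\mathcal I_0$, every estimator of a smooth function $\sigma_\theta$ has Bayes mean squared error at least
$$\frac{(\mathbb E\,\partial_\theta\sigma_\theta)^2}{\mathbb E\,\mathcal I_n(\theta)+\mathcal I_0}.$$
Here $\mathcal I_0=\pi^2/\theta_0^2$ and $\partial_\theta\sigma_\theta\ge m(1+\eta)^{-2}$. Apply the inequality to $\tilde T/b$ for each $\mu$, and average over $\mu$. The mean of the right side of (15) is then at least
$$\frac{b^2}n\cdot\frac{m^2(1+\eta)^{-4}}{bm(1+C/m)+\pi^2/\theta_0^2}\ge\frac m{1+\pi^2/(\theta_0^2bm)}-C.$$
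Since $\theta_0=\varepsilon/\Omega_m$, the theorem follows from (14). ∎

The upper and lower bounds now combine to give the main theorem.

**Theorem 6** Fix $L\ge2$ and let $A/c\to\infty$. The infima below are over all stopping times and all estimators.

(i) If $\omega(h)=\rho^{-h}$ with $0<\rho<1$, then
$$\inf_{(T,\hat\mu)}\ \sup_{\mathcal P_L(\omega)}\{R(T,\hat\mu)-R^*\}=\frac{c\log(A/c)}{4\log(1/\rho)}+O(c).$$
The rule (5) attains the right side with the rectangular window of width $m=\lceil\log b/(2\log(1/\rho))\rceil$.

(ii) If $\omega(h)=(1+h)^q$ with $q\ge8$, then
$$\inf_{(T,\hat\mu)}\ \sup_{\mathcal P_L(\omega)}\{R(T,\hat\mu)-R^*\}\asymp c\,(A/c)^{1/(4q+2)}.$$
The rule (5) attains this order with the rectangular window of width $m=\lceil b^{1/(2q+1)}\rceil$.

*Proof.* For the rectangular window, $|s^2-\sigma^2|\le2L/\omega(m)$ on $\mathcal P_L(\omega)$. Theorem 4 gives
$$\operatorname{Reg}(T,\bar Y_T)\le m+\frac{Cb}{\omega(m)^2}+C\Big(1+\frac m{\log b}\Big).$$
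With the stated widths, this is $m+O(1)$ in case (i) and $O(m)$ in case (ii).

For the lower bounds, apply Theorem 5 with the same $m$. In case (i), $\Omega_m\le\rho^{-m}/(1-\rho)\le C\sqrt b$, so the bound is at least $m/(1+C/m)-C\ge m-O(1)$. In case (ii), $\Omega_m^2/(bm)\le m(1+m)^{2q}/b\le C$, so the bound is at least $m/C-C$. Multiply by $c$ and substitute $b=\sqrt{A/c}$. ∎

## 5 SUMMARY AND FURTHER REMARKS

On the geometric classes, the minimax price of not knowing $\gamma$ is the cost of one observation for each lag $h\ge1$ with $\rho^h\ge b^{-1/2}$, up to a bounded number of observations. The logarithm has the same origin as the $(\log n)/n$ risk in fixed-sample pointwise estimation of analytic functions and spectral densities (Golubev, Levit, and Tsybakov 1996; Efromovich 1998). Theorems 4 and 5 supply what the sequential problem needs in addition. The dependence between the stopping time and the sample mean costs only $O(c)$, and no other procedure saves more than $O(c)$ in the worst case.

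**The inflated batch means rule.** Pasupathy and Yeh (2020) stop at
$$T_\beta=\min\{n:n\ge b(\hat\sigma_n+n^{-\beta})\},\qquad0<\beta<1/4.$$
Take independent $N(\mu,1)$ data. Let $\hat\sigma_n^2$ be the batch size times the empirical variance of $k_n$ non-overlapping batch means, with batch size at most $\sqrt n$.

The event $\{T_\beta=n\}$ depends only on differences of $Y_1,\ldots,Y_n$, so it is independent of $\bar Y_n$. Hence, by (2) and (3),
$$\operatorname{Reg}(T_\beta,\bar Y_{T_\beta})=\mathbb E[(T_\beta-b)^2/T_\beta]+O(1).$$
The variable $k_n\hat\sigma_n^2$ is chi-square with $k_n-1$ degrees of freedom, and $k_n\ge\lfloor\sqrt n\rfloor$. Exponential tail bounds and the Borel–Cantelli lemma give $\hat\sigma_n=1+o(n^{-\beta})$ almost surely. Also $T_\beta\ge b^{1/(1+\beta)}\to\infty$. The stopping inequality at $T_\beta$ and its failure at $T_\beta-1$ then give $T_\beta-b\sim b^{1-\beta}$ almost surely. By Fatou's lemma, $\liminf\operatorname{Reg}/b^{1-2\beta}\ge1$.

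For fixed $A$, this excess risk is of larger order than $c^{3/4}$. Theorem 6(i) gives order $c\log(1/c)$.

**The choice of window.** Fix $P\in\mathcal P_L$ with $\Gamma:=\sum_h|h|\gamma(h)\ne0$. The Bartlett window has $s^2-\sigma^2\sim-\Gamma/m$. For $m\to\infty$ with $m\le\sqrt b$, Theorem 4 gives
$$\operatorname{Reg}(T,\bar Y_T)\sim\frac m3+\frac{b\,\Gamma^2}{4\sigma^3m^2}.$$
This is at least of order $b^{1/3}$. Within the rule (5), the window corresponding to overlapping batch means therefore cannot give logarithmic regret for such a process.

**Unknown decay rate.** The optimal width in Theorem 6(i) uses $\rho$, but not $L$. If $\rho$ is unknown, take the rectangular window with $m=\lceil\log b\,\log\log b\rceil$. Theorem 4 then gives $\operatorname{Reg}\sim\log b\,\log\log b$ on every fixed geometric class. We have not determined the best regret attainable without knowledge of $\rho$, nor the weakest moment and dependence conditions under which Theorem 6 holds.
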